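\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}

\title{A phase transition in the tensor-train ranks\\ of deep inverse Rosenblatt transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep inverse Rosenblatt transport (DIRT) of Cui and Dolgov reaches a target distribution through tempered densities. At each step it pulls back a density ratio by the current map and compresses the result in the tensor-train (TT) format. The method rests on the premise that these ratio functions have small ranks in high dimensions. We show that this premise undergoes a phase transition. For every analytic nearest-neighbour chain in $d$ variables, the ranks are governed by a Lyapunov exponent $\lambda$ of the inverse Rosenblatt transport. They are bounded independently of $d$ if $\lambda<0$. If $\lambda>0$ they grow exponentially, with a rate that tends to $\lambda$ as the tolerance decreases. This can happen immediately after an exact layer of rank three. In the opposite direction, for weakly coupled analytic targets on any graph of bounded degree, we prove that DIRT with a projection step in each layer attains a uniform relative error $\eps$ at a cost polynomial in $d/\eps$. On expander graphs, a single layer needs exponential rank in every variable ordering. Layering can therefore both remove and create the curse of dimensionality.
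\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and statistical physics ask for samples from a density in $d$ variables that can only be evaluated up to a constant. Transport methods \cite{MMPS} construct a map that turns uniform random variables into approximate samples. If the density, or its square root, is approximated by a tensor-train (TT), then the inverse Rosenblatt transport of the approximation can be evaluated at a cost polynomial in $d$ and in the TT ranks \cite{DAFS,CD}.

The ranks of a complicated density can be large. Cui and Dolgov \cite{CD} therefore proposed the \emph{deep inverse Rosenblatt transport} (DIRT). Given a map $\bar T$ that approximately samples the tempered density $e^{-\beta\Phi}$, DIRT moves to the reciprocal temperature $\beta+t$ by decomposing the \emph{ratio function}
\begin{equation}\label{eq:ratio}
q=\exp\big(-\tfrac t2\,\Phi\circ\bar T\big).
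\end{equation}
On the basis of their experiments, they argue in the conclusion of \cite{CD} that fixed ranks suffice for these functions, so that the method scales well with $d$. Their error bounds assume that $q$ has been approximated accurately. Here we ask when this is possible.

\subsection{Outline and contributions}

Section~\ref{sec:back} recalls the construction. In Section~\ref{sec:weak}, we consider analytic pair interactions on an arbitrary graph of bounded degree, with $\beta$ below a threshold independent of $d$. Theorem~\ref{thm:weak} shows that DIRT approximates the target to a uniform relative error $\eps$ with ranks, depth and number of density evaluations polynomial in $d/\eps$. The theorem concerns the maps actually computed, with all their accumulated errors. Each TT is obtained by a Monte Carlo projection, in place of the cross approximation used in \cite{CD}. Proposition~\ref{prop:single} shows that a single layer can need rank $e^{cd}$ for such targets, however the variables are ordered.

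In Section~\ref{sec:chain}, we consider nearest-neighbour chains at any temperature. The inverse Rosenblatt transport is then an iterated random function, and it has a Lyapunov exponent $\lambda(\beta)$ given by an explicit double integral. Let $R_d(\eps)$ be the rank needed to approximate $q$ with $\eps$ times the error of the best constant. For steps $t=O(d^{-1/2})$, Theorem~\ref{thm:chain} gives
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\liminf_{d\to\infty}\frac{\log R_d(\eps)}d
=\lim_{\eps\to0}\limsup_{d\to\infty}\frac{\log R_d(\eps)}d=\max\{\lambda(\beta),0\},
\end{equation}
and shows that $R_d(\eps)$ is bounded in $d$ when $\lambda(\beta)<0$. No genericity assumption on the interaction is needed. The square root of every bridging density of a chain has ranks $O(\log(d/\eps))$, so the exponential growth is caused entirely by the pullback. Taking smaller steps does not remove it.

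In Section~\ref{sec:ex}, we give an explicit tempering path that crosses the transition, and an example in which the first layer is exact and the second needs exponential rank.

\subsection{Related work}

\begin{itemize}
\item \emph{Layered transports.} The convergence results in \cite{CD,CDZ} take the accuracy of each layer as a hypothesis. Layers made of sparse polynomials, which we also use in Section~\ref{sec:weak}, were introduced in \cite{CDZ2}. Sum-of-squares layers are studied in \cite{ZZCS}. We know of no earlier analysis of how the ranks of \eqref{eq:ratio} grow with $d$.

\item \emph{Single-layer approximation.} Rank bounds for Gaussian densities are given in \cite{RDGS}, in terms of the off-diagonal blocks of the precision matrix. Zech and Marzouk \cite{ZM} obtain dimension-independent rates for triangular transports when the influence of the variables decays. Polynomial density surrogates are analysed in \cite{WZ}. In our targets all variables may be equally influential, and in Section~\ref{sec:weak} every balanced cut may be crossed by a number of interactions proportional to $d$.

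\item \emph{Random dynamics.} It is classical that the sign of a Lyapunov exponent decides whether trajectories driven by the same noise approach each other \cite{BS,DF}. Chaotic couplings of rapidly mixing Markov chains are known as damage spreading \cite{BCK}. Prosen \cite{Pro} proposed the growth of a Schmidt entropy as a measure of complexity for classical dynamics, and \eqref{eq:main} resembles the entropy formula of \cite{LY}. Chaos alone does not force large ranks: for $x_{i+1}=2x_i+u_{i+1}$ modulo one, every $e^{2\pi\mathrm i x_n}$ has rank one as a function of the inputs. Our lower bound also uses the fact that quantile functions fix the endpoints of the interval.
\end{itemize}

We borrow three techniques: shrinking scales of analytic norms \cite{Nir}, contraction in a truncated distance \cite{HMS}, and the $L^2$ smoothing of generalised Radon transforms \cite[Chapter XI]{Ste}. The versions we need are proved below.

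\section{Background}\label{sec:back}

\subsection{Notation and functional tensor-train}

The parameter space and the reference space are both $[0,1]^d$, and the reference measure is uniform. We write $\|\cdot\|$ for the $L^2$ norm and $f_\beta\propto e^{-\beta\Phi}$ for the normalised bridging densities. The letters $c,C$ denote positive constants independent of $d$, which may change from line to line.

A TT with ranks at most $R$ is a function $g(u)=\mathsf G_1(u_1)\cdots\mathsf G_d(u_d)$, where the $\mathsf G_j$ are matrix-valued functions with at most $R$ rows and columns. Equivalently, for each \emph{bond} $j<d$, the function $g$ is a sum of at most $R$ products $a(u_{\le j})b(u_{>j})$. Our lower bounds allow arbitrary square integrable factors. We use the standard quasi-optimality of TT truncation \cite{Ose,Hac}.

\begin{proposition}\label{prop:svd}
Suppose that, for each $j<d$, a function $q\in L^2$ is within $\eps_j$ of a function of rank at most $R$ at bond $j$. Then there is a TT $g$ with ranks at most $R$ and $\|q-g\|^2\le\sum_j\eps_j^2$.
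\end{proposition}

\subsection{Deep inverse Rosenblatt transport}

Let $\mathsf E_j$ denote integration over $x_{>j}$, and let $\mathsf I_j$ denote integration in the $j$-th variable from $0$ to $x_j$. The Rosenblatt transport of a positive, possibly unnormalised, density $\pi$ has the components
\begin{equation}\label{eq:ros}
F_j=\frac{\mathsf I_j\mathsf E_j\pi}{\mathsf E_{j-1}\pi},\qquad j=1,\dots,d.
\end{equation}
Its inverse is the \emph{inverse Rosenblatt transport} (IRT). The IRT pushes the uniform measure forward to the normalisation of $\pi$. A \emph{layer} is the IRT of $\gamma+g^2$, where $g$ is a TT and $\gamma\ge0$.

Suppose that the current map $\bar T_k$ has the pushforward density $\hat f_k\approx f_{\beta_k}$. DIRT computes a TT $g_k$ that approximates \eqref{eq:ratio} with $\bar T=\bar T_k$ and $t=\beta_{k+1}-\beta_k$. It forms the corresponding layer $T_{k+1}$ and sets $\bar T_{k+1}=\bar T_k\circ T_{k+1}$. A change of variables gives
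\begin{equation}\label{eq:dens}
\hat f_{k+1}\propto\hat f_k\cdot(\gamma+g_k^2)\circ\bar T_k^{-1}.
\end{equation}
This is the approximate ratio approach of \cite{CD}. It agrees with their exact ratio approach when $\hat f_k=f_{\beta_k}$.

A composition of increasing triangular maps is increasing and triangular, so $\bar T_k$ is the IRT of $\hat f_k$. Thus the ratio function depends on the earlier layers only through $\hat f_k$.

\section{Weakly coupled targets}\label{sec:weak}

\begin{assumption}\label{ass:graph}
We have $\Phi(x)=\sum_{ij}\phi_{ij}(x_i,x_j)$, where the sum runs over the edges of a known graph on $\{1,\dots,d\}$ with maximum degree $\Delta$. Each $\phi_{ij}$ is real on $[0,1]^2$, and is holomorphic and bounded by one on a fixed complex neighbourhood $\Omega$ of $[0,1]^2$.
\end{assumption}

Constants in Sections 3.1--3.3 depend only on $\Delta$ and $\Omega$.

\subsection{Recursive construction}

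Let $P_n$ be the Legendre polynomials on $[0,1]$ with $P_n(1)=1$. For a multi-index $\alpha$, put $P_\alpha(u)=\prod_jP_{\alpha_j}(u_j)$ and $|\alpha|=\sum_j\alpha_j$. Then $|P_\alpha|\le1$ and $\|P_\alpha\|^{-2}\le3^{|\alpha|}$. We write $w_\alpha$ for the coefficients of a function $w=\sum w_\alpha P_\alpha$.

Given an integer $\ell$, let $\Lambda$ consist of the $\alpha$ with $|\alpha|<\ell$ whose support lies in a connected subgraph with fewer than $\ell$ edges. Such a subgraph has at most $\ell$ vertices and is traversed by a walk of at most $2\ell$ steps. Hence
\begin{equation}\label{eq:count}
|\Lambda|\le d\,(\Delta+1)^{2\ell}\,4^\ell .
\end{equation}
Given $\beta>0$ and integers $L,N$, put $h=\beta/L$ and $\bar T_0=\id$. For $k=0,\dots,L-1$ we carry out the following steps.
\begin{enumerate}
\item Draw fresh independent uniform points $U_1,\dots,U_N$, and evaluate $q_k=\exp(-\frac h2\Phi\circ\bar T_k)$ at them.
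\item Set
\[
g_k=1+\sum_{\alpha\in\Lambda}\Big(\frac1N\sum_{n=1}^N\big(q_k(U_n)-1\big)P_\alpha(U_n)\Big)\frac{P_\alpha}{\|P_\alpha\|^2}.
\]
This is a TT with ranks at most $|\Lambda|$ and with $\ell$ basis functions per variable.
\item Let $T_{k+1}$ be the IRT of $g_k^2$, and set $\bar T_{k+1}=\bar T_k\circ T_{k+1}$.
\end{enumerate}
We take $\gamma=0$ because $g_k$ will be positive. The cost of evaluating a layer is polynomial in $d$, $\ell$ and $|\Lambda|$ \cite[Section 3]{CD}. We treat arithmetic and the inversion of univariate distribution functions as exact.

\subsection{Anchored norms}

Since $\Phi$ has size of order $d$, a direct comparison of the computed maps with the exact ones allows errors to grow exponentially in $d$. We avoid this comparison. Instead we bound the gradient of the computed function $\Phi\circ\bar T_k$ in norms that do not grow with $d$.

For a set $A$ of vertices, let $s_A(\alpha)$ be the least number of edges in a connected subgraph containing $A\cup\supp\alpha$. If this number exceeds $\ell$, or there is no such subgraph, put $s_A(\alpha)=\ell$. We abbreviate $\{i\}$ and $\{i,j\}$ to $i$ and $ij$. Define
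\[
|w|_a=\sum_\alpha|w_\alpha|e^{a|\alpha|},\qquad
|w|_{a,A}=\sum_\alpha|w_\alpha|e^{a|\alpha|+s_A(\alpha)},\qquad
[w]_{a,i}=\sum_\alpha\alpha_i|w_\alpha|e^{a|\alpha|+s_i(\alpha)} .
\]
Then $\sup|w|\le|w|_a\le|w|_{a,A}\le e^\ell|w|_a$. Legendre coefficients of holomorphic functions decay exponentially, so there are constants $a_0\in(0,1]$ and $M\ge1$ such that
\begin{equation}\label{eq:init}
|\partial_i\Phi|_{a_0,i}\le M\qquad\text{for all }i.
\end{equation}
All radii $a,a'$ below lie in $[a_0/2,3]$, and we put $\kappa=8/a_0$.

\begin{lemma}\label{lem:norms}
The following estimates hold.
\begin{enumerate}
\item[(a)] $|w\tilde w|_a\le|w|_a|\tilde w|_a$ and $|w\tilde w|_{a,i}\le|w|_{a,ij}|\tilde w|_{a,j}$.
\item[(b)] $|\partial_iP_\alpha|_a\le\kappa\alpha_ie^{a|\alpha|}$, $|\mathsf I_iw|_a\le e^a|w|_a$ and $[w]_{a,i}\le e^a|\partial_iw|_{a,i}$.
\item[(c)] If $a'+\kappa\max_j|\eta_j|_{a',j}\le a$, then $|w\circ(\id+\eta)|_{a',i}\le|w|_{a,i}$. The same holds with all anchors omitted. Outside the cube, $w$ is defined by its Legendre series.
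\end{enumerate}
\end{lemma}

\begin{proof}
(a) The product $P_mP_n$ is a convex combination of $P_0,\dots,P_{m+n}$ \cite{Ask}. Thus $P_\alpha P_{\tilde\alpha}$ is a convex combination of terms of degree at most $|\alpha|+|\tilde\alpha|$, supported in $\supp\alpha\cup\supp\tilde\alpha$. Two connected subgraphs containing $j$ have a connected union, so each term has $s_i\le s_{ij}(\alpha)+s_j(\tilde\alpha)$.

(b) We have $P_n'=2\sum(2l+1)P_l$, summed over $l=n-1,n-3,\dots$. This gives $|P_n'|_a\le4ne^{an}/(e^a-1)\le\kappa ne^{an}$. Next,
\[
\int_0^xP_0=\frac{P_1+P_0}2,\qquad\int_0^xP_n=\frac{P_{n+1}-P_{n-1}}{2(2n+1)}\quad(n\ge1).
\]
These identities give the second bound. Since $s_i(\alpha)$ does not depend on $\alpha_i$, they also give $[\mathsf I_iw]_{a,i}\le e^a|w|_{a,i}$. The third bound follows because $w-\mathsf I_i\partial_iw$ does not depend on the $i$-th variable.

(c) Expand $P_\alpha\circ(\id+\eta)=\sum_\mu\partial^\mu P_\alpha\,\eta^\mu/\mu!$. By (b), $|\partial^\mu P_\alpha|_{a'}\le e^{a'|\alpha|}\prod_j(\kappa\alpha_j)^{\mu_j}$. A factor $\eta_j$ occurs only if $j\in\supp\alpha$, so a subgraph anchored at $j$ attaches to any subgraph containing $\supp\alpha$. Arguing as in (a),
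\[
|P_\alpha\circ(\id+\eta)|_{a',i}\le e^{a'|\alpha|+s_i(\alpha)}\exp\Big(\kappa\sum_j\alpha_j|\eta_j|_{a',j}\Big)\le e^{a|\alpha|+s_i(\alpha)} .
\]
Now multiply by $|w_\alpha|$ and sum. The proof without anchors is the same.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $\psi$ be a real polynomial, and put $v_j=\mathsf I_j(\mathsf E_j-\mathsf E_{j-1})\psi$.
\begin{enumerate}
\item[(a)] If $h|\psi|_3\le c$, then the IRT of $(1-h\psi/2)^2$ has components $T_j=u_j+hv_j+r_j$ with $|r_j|_2\le Ch^2|\psi|_3^2$.
\item[(b)] If $a\le1$ and $[\psi]_{a,i}\le W$ for all $i$, then $|v_j|_{a,j}\le eW$ for all $j$, and $\sum_j|\partial_iv_j|_{a,ij}\le e\kappa W$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Error analysis}

\begin{theorem}[Polynomial cost]\label{thm:weak}
Under Assumption~\ref{ass:graph}, there are constants $\beta_0,C>0$ with the following property. For $0<\beta\le\beta_0$, $d\ge2$ and $0<\eps<1/2$, one can choose $\ell\le C\log(d/\eps)$ and $L,N\le(d/\eps)^C$ such that, with probability at least $1-\eps$,
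\begin{equation}\label{eq:unif}
e^{-\eps}\le f_\beta(x)/\hat f_L(x)\le e^\eps\qquad\text{for all }x\in[0,1]^d .
\end{equation}
The TT ranks, the number of evaluations of $\Phi$ and the total cost are at most $(d/\eps)^C$.
\end{theorem}

\begin{proof}
Put $W=2eM+1$, $D=e\kappa W+1$ and $\beta_0=a_0/(2\kappa D)$. Then $\beta_0\le1$ and $e^{D\beta_0}\le2$. Choose
\[
\ell=\Big\lceil\frac2{a_0}\log\frac{8dW}\eps\Big\rceil,\qquad\delta=\frac{\eps}{8|\Lambda|\ell e^{2\ell}} .
\]
By \eqref{eq:count}, the numbers $e^\ell$, $|\Lambda|$ and $1/\delta$ are polynomial in $d/\eps$. The conditions imposed below on $h\le1/L$ and on $N$ are polynomial as well.

Let $\Psi_k=\Phi\circ\bar T_k$ and $a_k=a_0-\kappa Dkh\ge a_0/2$. We prove by induction that
\begin{equation}\label{eq:ind}
\max_i|\partial_i\Psi_k|_{a_k,i}\le Me^{Dkh}\le2M ,
\end{equation}
where each step fails with conditional probability at most $\eps/L$. The case $k=0$ is \eqref{eq:init}. Assume \eqref{eq:ind}, and write $g_k=1-h\psi/2$.

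\emph{The projection.} Since $|\Psi_k|\le\Delta d$, the function $2(1-q_k)/h$ differs from $\Psi_k$ by at most $h(\Delta d)^2$ when $h\Delta d\le1$. For $\alpha\in\Lambda$, the coefficient $\psi_\alpha$ is therefore an average of independent variables bounded by $2\cdot3^\ell\Delta d$, whose mean is within $3^\ell h(\Delta d)^2$ of $(\Psi_k)_\alpha$. For small $h$ and large $N$, Hoeffding's inequality gives
\[
|\psi_\alpha-(\Psi_k)_\alpha|\le\delta\qquad\text{for all }\alpha\in\Lambda
\]
with conditional probability at least $1-\eps/L$. Lemma~\ref{lem:norms}(b) gives $[\Psi_k]_{a_k,i}\le2eM$. Discarding coefficients cannot increase this seminorm, so on the event above
\[
[\psi]_{a_k,i}\le2eM+|\Lambda|\ell e^{2\ell}\delta\le W,\qquad|\psi|_3\le|\psi_0|+e^{3\ell}dW\le Cde^{3\ell}.
\]

\emph{The new layer.} Apply Lemma~\ref{lem:layer} to $T=T_{k+1}$. Both $|r_j|_{a_k,j}$ and $\sum_j|\partial_ir_j|_{a_k,ij}$ are at most $Ch^2d^3e^{7\ell}$, which is at most $h$ for small $h$. Hence
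\[
\max_j|T_j-u_j|_{a_k,j}\le Dh,\qquad\max_i\sum_j|\partial_iT_j|_{a_k,ij}\le1+Dh .
\]
The chain rule and Lemma~\ref{lem:norms}(a),(c) now give
\[
|\partial_i\Psi_{k+1}|_{a_{k+1},i}\le\sum_j|\partial_iT_j|_{a_{k+1},ij}\,|(\partial_j\Psi_k)\circ T|_{a_{k+1},j}
\le(1+Dh)\max_j|\partial_j\Psi_k|_{a_k,j}.
\]
This completes the induction.

\emph{The error.} If $\alpha\notin\Lambda$ and $i\in\supp\alpha$, then $|\alpha|\ge\ell$ or $s_i(\alpha)=\ell$. Therefore
\[
\sup|\psi-\Psi_k|\le|\Lambda|\delta+e^{-a_0\ell/2}\sum_i[\Psi_k]_{a_k,i}\le\eps/4 .
\]
For small $h$ it follows that $|2\log g_k+h\Psi_k|\le h\eps/4+Ch^2d^2\le h\eps/2$. Since $\Psi_k\circ\bar T_k^{-1}=\Phi$, equation \eqref{eq:dens} shows that $\log\hat f_L+\beta\Phi$ is uniformly within $\eps/2$ of a constant. Normalisation gives \eqref{eq:unif}.
\end{proof}

\begin{remark}
As noted in \cite[Section 5]{CD}, a small $L^2$ error does not directly bound the convergence rate of the Metropolised independence sampler. The pointwise bound \eqref{eq:unif} does. By \cite{MT}, the sampler with proposal $\hat f_L$ is within $(1-e^{-\eps})^n$ of the target in total variation after $n$ steps, from any starting point.
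\end{remark}

\subsection{Comparison with a single layer}

\begin{proposition}\label{prop:single}
Let $\phi_{ij}=x_ix_j/4$ and $\beta>0$. Suppose that at least $b$ edges leave every set of $\lfloor d/2\rfloor$ vertices. Let $\hat f\propto\gamma+g^2$, where $g$ is a TT with ranks at most $R$ in some ordering of the variables. Then
\[
\int\sqrt{f_\beta\hat f}\le\sqrt{R+1}\;e^{-cb},\qquad c=c(\beta,\Delta)>0 .
\]
\end{proposition}

\begin{proof}
Among the edges crossing the middle bond, choose greedily an induced matching of size $n\ge b/(2\Delta^2)$. Freeze the variables outside the matching, and call the remaining variables on the two sides $y$ and $z$. Up to a constant, the section of $\sqrt{f_\beta}$ is a tensor product of $n$ kernels
\[
\exp\big(-\beta(x_ix_j+\sigma x_i+\sigma'x_j)/8\big),\qquad\sigma,\sigma'\in[0,\Delta].
\]
None of these has rank one. By compactness, the operator norm of each is at most $\theta<1$ times its $L^2$ norm. For the section the ratio is therefore at most $\theta^n$.

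Write the section of $g$ as $\sum_{l\le R}a_l(y)b_l(z)$ with orthonormal $a_l$. Its modulus is at most $(\sum a_l^2)^{1/2}(\sum b_l^2)^{1/2}$, a product function whose norm is $\sqrt R$ times that of the section. Using the operator norm bound, and then the Cauchy--Schwarz inequality in the frozen variables, we obtain $\int\sqrt{f_\beta}\,|g|\le\theta^n\sqrt R\,\|g\|$. The same bound holds for the constant $\sqrt\gamma$ with $R=1$. Hence
\[
\int\sqrt{f_\beta}\sqrt{\gamma+g^2}\le\theta^n\big(\sqrt\gamma+\sqrt R\,\|g\|\big)\le\theta^n\sqrt{R+1}\,\big(\gamma+\|g\|^2\big)^{1/2}.\qedhere
\]
\end{proof}

There are graphs of bounded degree with $b\ge cd$ \cite{HLW}. On these graphs a single layer needs rank $e^{cd}$ to keep the Hellinger distance bounded away from one, while Theorem~\ref{thm:weak} applies for all small $\beta$.

\section{Nearest-neighbour chains}\label{sec:chain}

We now remove the restriction on $\beta$ and take
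\[
\Phi(x)=\sum_{i=1}^{d-1}\phi(x_i,x_{i+1}),
\]
where $\phi$ is real analytic on a neighbourhood of $[0,1]^2$. We exclude only sums of a function of $x$ and a function of $y$, for which all bridging densities are products. Constants in this section may depend on $\phi$, on $\beta>0$, and on the other fixed parameters introduced below.

Approximating each factor $e^{-\beta\phi/2}$ by a polynomial gives a TT with ranks $O(\log(d/\eps))$ that approximates $\sqrt{f_\beta}$ to a uniform relative error $\eps$. So these targets are easy for a single layer.

\subsection{The Lyapunov exponent}

The integral operator with kernel $e^{-\beta\phi}$ has a positive eigenfunction $b$ with eigenvalue $\vartheta$ \cite{Bir}. The eigenvalue equation shows that $b$ is analytic. Thus
\begin{equation}\label{eq:p}
p(x,y)=\frac{e^{-\beta\phi(x,y)}\,b(y)}{\vartheta\,b(x)}
\end{equation}
is a positive analytic transition density. Let $\mathcal P$ be its Markov operator and $\rho$ its stationary density. Since $p$ is bounded below, $\mathcal P^nw\to\int w\rho$ uniformly and exponentially fast for bounded $w$.

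Let $F(x,y)=\int_0^yp(x,z)\,dz$, and define the quantile function $Q$ by $F(x,Q(x,u))=u$. It is analytic near $[0,1]^2$ and satisfies $Q(x,0)=0$ and $Q(x,1)=1$. Our assumption on $\phi$ gives $\partial_xQ\not\equiv0$. The \emph{Lyapunov exponent} is the finite number
\begin{equation}\label{eq:lyap}
\lambda=\lambda(\beta)=\int_0^1\!\!\int_0^1\log|\partial_xQ(x,u)|\,\rho(x)\,dx\,du .
\end{equation}
We allow the earlier layers to be inexact in the following sense.

\begin{assumption}\label{ass:pre}
For each $d$, the map $\bar T$ is the IRT of a Markov chain whose initial density lies in $[c,C]$. Its transition densities $p_i\ge c$, from $x_i$ to $x_{i+1}$, are smooth, each derivative is bounded uniformly in $i$ and $d$, and
\[
\sup|p_i-p|\le C\big(d^{-1}+e^{-c(d-i)}\big).
\]
\end{assumption}

\begin{lemma}\label{lem:adm}
Assumption~\ref{ass:pre} holds for the IRT of $f_\beta$. It also holds for the IRT of $\prod_i\psi_d(x_i,x_{i+1})^2$, where $\psi_d$ is the Legendre series of $e^{-\beta\phi/2}$ truncated at any degree above $C\log d$.
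\end{lemma}

\begin{proof}
In the first case put $\psi_d=e^{-\beta\phi/2}$. In both cases $\psi_d^2=e^{-\beta\phi}(1+O(1/d))$, with uniformly bounded derivatives. Let $b_0=1$ and $b_{n+1}(x)=\int\psi_d(x,y)^2b_n(y)\,dy$. The initial density is proportional to $b_{d-1}$, and $p_i(x,y)=\psi_d(x,y)^2b_{d-i-1}(y)/b_{d-i}(x)$.

A positive continuous kernel contracts Hilbert's projective distance, which is the oscillation of the logarithm of a ratio, by a factor $\theta<1$ \cite{Bir}. So the distance $\sigma_n$ between $b_n$ and $b$ satisfies $\sigma_{n+1}\le\theta\sigma_n+C/d$. This gives the bounds on the values. Differentiation under the integral gives the bounds on the derivatives.
\end{proof}

Let $Q_i$ be the quantile function of $p_i$. The point $x=\bar T(u)$ is the \emph{trajectory}
\[
x_{i+1}=Q_i(x_i,u_{i+1}).
\]
By the Arzel\`a--Ascoli theorem, $Q_i\to Q$ with all derivatives as $d-i\to\infty$. We say that a statement holds \emph{in the bulk} if it holds whenever $d-i$ exceeds a suitable constant. Expectations refer to uniform $u$.

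Fix $\tau>0$ and any steps $t=t_d$ with
\begin{equation}\label{eq:step}
0<t\le\tau/\sqrt d .
\end{equation}
Put $\bar\phi=\iint\phi(x,y)p(x,y)\rho(x)\,dx\,dy$. Since constant factors do not matter, we normalise the ratio function as $q=\exp(-\frac t2(\Phi\circ\bar T-(d-1)\bar\phi))$. For $0<\eps<1$ define
\[
R_d(\eps)=\min\big\{R:\ \|q-g\|\le\eps\,\|q-\E q\|\text{ for some TT $g$ with ranks at most }R\big\}.
\]
A constant $g$ gives the identity layer, so $\eps$ compares the error with that of doing nothing.

\subsection{Fluctuations of the potential}

\begin{lemma}\label{lem:fluct}
There are an analytic function $\xi(x,u)$ with $\partial_x\xi\not\equiv0$ and uniformly bounded functions $\xi_i(x,u)$ with $\int\xi_i(x,u)\,du=0$, converging uniformly to $\xi$ as $d-i\to\infty$, such that the following holds.
\begin{enumerate}
\item[(a)] Along any trajectory, every sum $Z=\sum_{i=j}^n(\phi(x_i,x_{i+1})-\bar\phi)$ equals $\sum_{i=j}^n\xi_i(x_i,u_{i+1})+O(1)$. Moreover, $\E\exp(Z^2/(Cd))\le2$.
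\item[(b)] If two such sums satisfy $\E(Z-Z')^2\ge cd$, then $\E(e^{-tZ/2}-e^{-tZ'/2})^2\ge c't^2d$.
\item[(c)] We have $\E(e^{-tZ/2}-1)^2\le Ct^2d$. For large $d$, we have $ct\sqrt d\le\|q-\E q\|\le Ct\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi_1(x)=\int\phi(x,y)p(x,y)\,dy-\bar\phi$ and $A=\sum_{n\ge0}\mathcal P^n\phi_1$. Then $A=\phi_1+\mathcal PA$ is analytic. The function $m(x,y)=\phi(x,y)-\bar\phi+A(y)-A(x)$ satisfies $\int m(x,y)p(x,y)\,dy=0$. Let $\xi(x,u)=m(x,Q(x,u))$, and let $\xi_i(x,u)$ be $m(x,Q_i(x,u))$ minus its mean over $u$. These means are $O(\sup|p_i-p|)$, so their sum is $O(1)$. The terms involving $A$ telescope. This and Azuma's inequality prove (a).

Suppose that $\xi=\xi(u)$ does not depend on $x$. Put $B=\log b+\beta A$. From \eqref{eq:p} and $\partial_uQ=1/p(x,Q)$ we obtain
\[
e^{B(Q(x,u))}\,\partial_uQ(x,u)=\mathrm{const}\cdot e^{B(x)}e^{\beta\xi(u)} .
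\]
The integral of the left side over $u$ is $\int_0^1e^B$, whatever the value of $x$. So $B$ is constant. Then $\partial_uQ$, and hence $Q$, is independent of $x$, which is a contradiction.

For (b), choose $C'$ so large that the event $\max(|Z|,|Z'|)>C'\sqrt d$ contributes at most $cd/2$ to $\E(Z-Z')^2$. This is possible by (a). On the complement, use the mean value theorem and \eqref{eq:step}.

The upper bounds in (c) follow from (a) and $|e^s-1|\le|s|e^{|s|}$. Each coordinate of $\bar T(u)$ has a density bounded below, and $\xi\not\equiv0$. So the full sum has variance at least $cd$ for large $d$. The lower bound follows by applying (b) to two independent copies.
\end{proof}

When $\bar T$ is exact, part (c) says that the Hellinger distance between $f_\beta$ and $f_{\beta+t}$ is of order $t\sqrt d$. Thus \eqref{eq:step} is the natural range for steps between overlapping bridging densities.

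\subsection{Coupled trajectories}

Consider two trajectories $x_i,x_i'$ driven by the same $u$, and put $\delta_i=x_i'-x_i$. Define
\[
G(x,x',u)=\int_0^1\partial_xQ\big(x+s(x'-x),u\big)\,ds,\qquad
\Gamma(x,x',u,u')=G\big(Q(x,u),Q(x',u),u'\big).
\]
Define $G_i$ from $Q_i$ in the same way, and $\Gamma_i$ from $G_{i+1}$ and $Q_i$. Then
\begin{equation}\label{eq:delta}
\delta_{i+1}=\delta_i\,G_i(x_i,x_i',u_{i+1}),\qquad\delta_{i+2}=\delta_{i+1}\,\Gamma_i(x_i,x_i',u_{i+1},u_{i+2}).
\end{equation}
Distinct states may have the same transition density, so $G(x,x',\cdot)$ can vanish identically. Looking two steps ahead removes this degeneracy.

\begin{lemma}\label{lem:log}
The function $\mathcal L(x,x')=\iint\log|\Gamma|\,du\,du'$ is finite and continuous on $[0,1]^2$, and $\int\mathcal L(x,x)\rho(x)\,dx=\lambda$. The functions $\mathcal L_i=\iint\log|\Gamma_i|\,du\,du'$ converge uniformly to $\mathcal L$ as $d-i\to\infty$.
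\end{lemma}

\begin{proof}
Fix $x,x'$. We first show that $\Gamma(x,x',\cdot,\cdot)\not\equiv0$. Let $\sigma$ be the increasing homeomorphism of $[0,1]$ that sends $Q(x,u)$ to $Q(x',u)$. If $\sigma=\id$, then $\Gamma=(\partial_xQ)(Q(x,u),u')\not\equiv0$. Otherwise $\sigma$ has an infinite orbit. If $\Gamma$ vanished identically, every $Q(\cdot,u')$ would be constant on this orbit, and hence constant by analyticity. This contradicts $\partial_xQ\not\equiv0$.

Consequently, near each point $(x,x',u,u')$, some directional derivative of $\Gamma$ in $(u,u')$, of some order $n\ge0$, is bounded away from zero. In the bulk the same is true of $\Gamma_i$. If $n\ge1$ and $|w^{(n)}|\ge c$ on an interval, then $\{|w|<s\}$ has length at most $C_n(s/c)^{1/n}$ \cite{CCW}. Applying this along lines and using compactness, we find
\begin{equation}\label{eq:sub}
\big|\{(u,u'):|\Gamma(x,x',u,u')|<s\}\big|\le Cs^c
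\end{equation}
uniformly in $x,x'$, and likewise for $\Gamma_i$ in the bulk. So replacing $\log|\cdot|$ by $\log\max(|\cdot|,s)$ changes $\mathcal L$ and $\mathcal L_i$ by an amount that tends to zero uniformly with $s$. The truncated integrals are continuous and converge uniformly, which proves both assertions. The formula for $\lambda$ follows from the stationarity of $\rho$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
For every $\lambda'>\max\{\lambda,0\}$ there are $a\in(0,1]$ and $C$ such that trajectories started at any index $j$ satisfy
\[
\E|\delta_i|^a\le Ce^{a\lambda'(i-j)}|\delta_j|^a,\qquad j\le i\le d.
\]
If $\lambda<0$, this also holds for some $\lambda'<0$.
\end{lemma}

\begin{proof}
Choose $\lambda''\in(\lambda,\lambda')$ in the first case and $\lambda''\in(\lambda,0)$ in the second. Let $D_n(x)$ be the derivative in $x$ of the $n$-fold random iterate of $Q$. It is bounded for fixed $n$. By Lemma~\ref{lem:log} and the convergence of the powers of $\mathcal P$, we have $\E\log|D_n(x)|\le n\lambda+C$. Fix $n$ such that this is less than $n\lambda''$.

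As $a\downarrow0$, the continuous functions $(\E|D_n(x)|^a)^{1/a}$ decrease to $\exp\E\log|D_n(x)|$. By compactness, some $a$ satisfies $\E|D_n(x)|^a<e^{an\lambda''}$ for all $x$. By continuity there is $r\in(0,1)$ such that, in the bulk,
\[
\E\big[|\delta_{i+n}|^a\mid x_i,x_i'\big]\le e^{an\lambda''}|\delta_i|^a\qquad\text{if }|\delta_i|\le r .
\]
Put $\omega_i=\min(|\delta_i|/r,1)^a$. If $|\delta_i|>r$, then $\omega_i=1$. All the quantile functions lie in $[0,Cu]$, so $|\delta_{i+n}|\le r/2$ whenever $u_{i+n}\le r/(2C)$. Combining the two cases,
\[
\E[\omega_{i+n}\mid x_i,x_i']\le\max\{e^{an\lambda''},1-c\}\,\omega_i .
\]
We iterate this inequality and use $|\delta_i|^a\le\omega_i\le C|\delta_i|^a$. A bounded number of steps remain, and each of them increases $|\delta_i|$ by at most a constant factor.
\end{proof}

Write $S_j(y)=\sum_{i=j}^{d-1}(\phi(x_i,x_{i+1})-\bar\phi)$ for the trajectory started at $x_j=y$. It is a function of $y$ and $u_{>j}$. Call $y$ \emph{regular} if $\partial_xQ(y,\cdot)\not\equiv0$. By analyticity, all but finitely many points are regular.

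\begin{lemma}[Sensitivity]\label{lem:sens}
Let $0<\lambda'<\lambda$, and let $J$ be a compact interval of regular points. There is $c>0$ such that, for large $d$,
\[
\E\big(S_3(y)-S_3(y')\big)^2\ge cd\qquad\text{whenever }y,y'\in J\text{ and }\tfrac14e^{-\lambda'd}\le|y-y'|\le e^{-\lambda'd}.
\]
\end{lemma}

\begin{proof}
\emph{The trajectories are often far apart.} Summing powers of $\mathcal P$ gives a continuous $B$ with $\mathcal L(x,x)+\mathcal PB(x)-B(x)=\lambda$. Fix $\lambda''\in(\lambda',\lambda)$, and let $\mathcal P_i$ be the operator with kernel $p_i$. By Lemma~\ref{lem:log} there is $r>0$ such that, in the bulk,
\begin{equation}\label{eq:drift}
\mathcal L_i(x,x')+\mathcal P_iB(x)-B(x)\ge\lambda''-C\,\mathbf 1\{|x-x'|>r\}.
\end{equation}
The argument for \eqref{eq:sub} applies to $G_3(y,y',\cdot)$ when $y,y'\in J$ are close. Hence $\E\log|\delta_4|\ge-\lambda'd-C$. By \eqref{eq:delta}, for $i\ge3$ in the bulk,
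\[
\E\log|\delta_{i+2}|-\E\log|\delta_{i+1}|=\E\,\mathcal L_i(x_i,x_i').
\]
Sum these identities and use \eqref{eq:drift}. The terms involving $B$ telescope, and $\log|\delta_i|\le0$. This gives
\begin{equation}\label{eq:far}
C\sum_i\mathbb P(|\delta_i|>r)\ge(\lambda''-\lambda')d-C .
\end{equation}
Let $\mathcal K$ be the compact set of pairs with $\sup_u|Q(x,u)-Q(x',u)|\ge r/2$. In the bulk, $|\delta_{i+1}|>r$ implies $(x_i,x_i')\in\mathcal K$. By \eqref{eq:far}, the expected number of visits to $\mathcal K$ is at least $cd$.

\emph{Each visit adds variance.} Put $V(x,x')=\int(\xi(x,u)-\xi(x',u))^2du$. Let $V_2(x,x')$ be the expectation of $V$ after two coupled steps of $Q$. We claim that $V_2>0$ on $\mathcal K$.

Choose $u'$ such that $Q(\cdot,u')$ is not constant and $z=Q(0,u')$ satisfies $\partial_x\xi(z,\cdot)\not\equiv0$. By analyticity and Lemma~\ref{lem:fluct}, this excludes only finitely many $u'$. Then $Q(\cdot,u')$ is injective on some interval $[0,c]$, and $V>0$ at any two distinct points near $z$. For $(x,x')\in\mathcal K$ and small $u>0$, the points $Q(x,u)$ and $Q(x',u)$ are close to $0$, and they are distinct by analyticity. Their images under $Q(\cdot,u')$ are distinct and close to $z$. The claim follows by continuity.

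By compactness, $V_2\ge c$ on $\mathcal K$. By uniform convergence, in the bulk
\[
\E\big(\xi_{i+2}(x_{i+2},u_{i+3})-\xi_{i+2}(x_{i+2}',u_{i+3})\big)^2\ge c\,\mathbb P\big((x_i,x_i')\in\mathcal K\big).
\]
The variables on the left are martingale differences, so they are orthogonal. Summing over $i$ and applying Lemma~\ref{lem:fluct}(a) completes the proof.
\end{proof}

\subsection{Ranks of the ratio functions}

Lemma~\ref{lem:sens} shows that $q$ oscillates in $x_3$ on an exponentially fine scale. The next lemma turns this oscillation into rank. Write
\[
x_3=Y(x_1,v)=Q_2\big(Q_1(x_1,u_2),u_3\big),\qquad v=(u_2,u_3).
\]

\begin{lemma}[Smoothing]\label{lem:radon}
There are a smooth function $\chi(x,v)$ with values in $[0,1]$ and a compact interval $J$ of regular points, of positive length, such that the following holds for large $d$.
\begin{enumerate}
\item[(a)] The image of $\chi\,dx\,dv$ under $Y$ has a density $w\le C$ with Lipschitz constant at most $C$, and $w\ge c$ on $J$.
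\item[(b)] Partition $[0,1]$ into intervals of length at most $\eta\le1/2$, and let $H\in L^2(0,1)$ have mean zero on each of them. Then the integral operator with kernel $\chi(x,v)H(Y(x,v))$ has squared norm at most $C\eta\log(1/\eta)\|H\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[Phase transition]\label{thm:chain}
Let Assumption~\ref{ass:pre} and \eqref{eq:step} hold, and let $\lambda$ be given by \eqref{eq:lyap}. The following bounds hold for all sufficiently large $d$.
\begin{enumerate}
\item[(a)] If $\lambda<0$, then $R_d(\eps)\le C\eps^{-C}$ for all $\eps$.
\item[(b)] For every $\lambda'>\max\{\lambda,0\}$ there is $C$ such that $R_d(\eps)\le C\eps^{-C}e^{\lambda'd}$ for all $\eps$.
\item[(c)] For every $\lambda'$ with $0<\lambda'<\lambda$ there is $\eps>0$, independent of $d$ and $t$, such that $R_d(\eps)\ge e^{\lambda'd}$.
\end{enumerate}
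In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} At bond $j$, write $q=e^{-tZ/2}e^{-tS_j(x_j)/2}$, where $Z$ and $x_j$ depend only on $u_{\le j}$. In the second factor, round $x_j$ to the nearest of $R$ equispaced points. The resulting function $q^{(j)}$ has rank at most $R$ at this bond, and it involves a coupled trajectory with $|\delta_j|\le1/R$.

By Lemma~\ref{lem:fluct}(a) and \eqref{eq:step}, both $q$ and $q^{(j)}$ are bounded in $L^4$. The mean value theorem, H\"older's inequality, Lemma~\ref{lem:stab} and $|\delta_i|^4\le|\delta_i|^a$ give
\[
\|q-q^{(j)}\|\le Ct\sum_{i=j}^d\big(\E|\delta_i|^4\big)^{1/4}\le CtR^{-a/4}\sum_{n=0}^{d-1}e^{a\lambda'n/4}.
\]
By Proposition~\ref{prop:svd} and Lemma~\ref{lem:fluct}(c), some TT $g$ with ranks at most $R$ satisfies
\[
\|q-g\|\le CR^{-a/4}\,\|q-\E q\|\sum_{n=0}^{d-1}e^{a\lambda'n/4}.
\]
The sum is bounded if $\lambda'<0$, and is at most $Ce^{a\lambda'd/4}$ if $\lambda'>0$. This proves (a) and (b).

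\emph{Lower bound.} Fix $\lambda''\in(\lambda',\lambda)$ and put $\eta=e^{-\lambda''d}$. Partition $[0,1]$ into cells of length $\eta$, with a shorter last cell. Let
\[
K(y)=e^{-tS_3(y)/2}-1,\qquad H=K-\bar K,
\]
where $\bar K$ is the average of $K$ over each cell. These are random functions of $y$, depending on $u_{>3}$. By Lemma~\ref{lem:fluct}(c), $\E\|K\|^2\le Ct^2d$. On a full cell,
\[
\int H^2=\frac1{2\eta}\iint\big(K(y)-K(y')\big)^2dy\,dy' .
\]
Take $\chi$, $J$ and $w$ from Lemma~\ref{lem:radon}. Lemma~\ref{lem:sens}, applied with $\lambda''$, and Lemma~\ref{lem:fluct}(b) then give $\E\int_JH^2\ge ct^2d$.

We use $x_1$ as the first variable in place of $u_1$. This preserves ranks and changes $L^2$ norms by bounded factors. Consider the test function $\Theta=\chi\cdot(H\circ Y)$, which satisfies $\|\Theta\|\le Ct\sqrt d$. Since $w$ is Lipschitz and $H$ has mean zero on each cell,
\begin{equation}\label{eq:test}
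\langle K\circ Y,\Theta\rangle=\E\int H^2w+\E\int\bar KHw\ge(c-C\eta)\,t^2d .
\end{equation}
View $\Theta$ as a kernel between $x_1$ and $u_{>1}$. Averaging Lemma~\ref{lem:radon}(b) over $u_{>3}$ bounds its squared operator norm by $C\eta\log(1/\eta)\,t^2d$.

Suppose that $g$ has rank at most $R$ at the first bond and $\|q-g\|\le\eps\|q-\E q\|$. Then $g-1$ has rank at most $R+1$ and norm at most $Ct\sqrt d$. Its nuclear norm is therefore at most $C\sqrt{R+1}\,t\sqrt d$, and
\[
|\langle g-1,\Theta\rangle|\le C\sqrt{(R+1)\,\eta\log(1/\eta)}\;t^2d .
\]
The first two terms of the potential are bounded, so $\|q-1-K\circ Y\|\le Ct$. Comparison with \eqref{eq:test} gives
\[
c\le C\Big(\eps+d^{-1/2}+\sqrt{(R+1)\,\eta\log(1/\eta)}\Big).
\]
For a small fixed $\eps$ and large $d$, this forces $R+1\ge ce^{\lambda''d}/d$, which proves (c). Since $R_d$ is non-increasing in $\eps$, (b) and (c) imply \eqref{eq:main}.
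\end{proof}

\begin{remark}
The large rank is not confined to the first bond. Freezing $u_{<j}$ leaves a chain of length $d-j+1$ that satisfies Assumption~\ref{ass:pre}. It multiplies the ratio function by a factor whose mean square is bounded below. The same proof therefore gives rank at least $e^{\lambda'(d-j)}$ at every bond $j\le d/2$.
\end{remark}

\begin{remark}\label{rem:rough}
Part (c) needs the smoothness in Assumption~\ref{ass:pre}. Suppose instead that each $p_i(x,y)$ is constant in $x$ on each of $n$ intervals. Then $x_{>j}$ depends on $u_{\le j}$ only through the interval containing $x_j$. The rank of $q$ at bond $j$ is then at most $n$ times the rank needed for the single factor $e^{-t\phi(x_j,x_{j+1})/2}$. A piecewise constant preconditioner can thus be exponentially better than the exact one.
\end{remark}

\section{Examples}\label{sec:ex}

Let $\phi(x,y)=V(y-nx)$, where $V$ is analytic, non-constant and $1$-periodic, and $n\ge1$ is an integer. Let $\varrho\propto e^{-\beta V}$ be normalised over one period. Then $p(x,y)=\varrho(y-nx)$ and $\rho=1$. Differentiating $F(x,Q)=u$ gives $\partial_xQ=n\big(1-\varrho(-nx)/\varrho(Q-nx)\big)$. Hence
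\begin{equation}\label{eq:exlyap}
\lambda(\beta)=\log n+\int_0^1\!\!\int_0^1\varrho(z)\log\Big|1-\frac{\varrho(s)}{\varrho(z)}\Big|\,ds\,dz .
\end{equation}
We use the classical identity $\int_0^1\log|\cos2\pi z-\cos2\pi s|\,ds=-\log2$, valid for every real $z$.

\subsection{A tempering path that crosses the transition}

Take $V(z)=\cos2\pi z$. Since $e^{-|r|}\le|e^r-1|/|r|\le e^{|r|}$, formula \eqref{eq:exlyap} gives
\[
\big|\lambda(\beta)-\log(n\beta/2)\big|\le2\beta .
\]
Consider the target
\[
f_1(x)\propto\exp\Big(-\sum_{i=1}^{d-1}\cos2\pi(x_{i+1}-20x_i)\Big).
\]
Its ratio functions have bounded ranks for $0<\beta\le0.08$, and exponentially large ranks for $0.14\le\beta\le1$. For larger $n$, the exponent is already positive at $\beta=3/n$, where the interactions are uniformly tiny and the chain forgets its state almost at once. Rapid mixing therefore does not prevent the growth of ranks.

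\subsection{An exact first layer}

Take the initial bridging density $\pi_0=g_0^2$, where
\[
g_0(x)=\prod_{i=1}^{d-1}\big(2+\cos2\pi(x_{i+1}-5x_i)\big).
\]
This is a TT of rank three in the Fourier basis, so the first layer represents $\pi_0$ exactly. Here $\varrho\propto(2+\cos2\pi z)^2$, and
\[
\Big|1-\frac{\varrho(s)}{\varrho(z)}\Big|=|\cos2\pi z-\cos2\pi s|\;\frac{4+\cos2\pi z+\cos2\pi s}{(2+\cos2\pi z)^2}\ge\frac49\,|\cos2\pi z-\cos2\pi s| .
\]
Thus $\lambda\ge\log(10/9)>\log1.1$. By Theorem~\ref{thm:chain}, there is a fixed tolerance at which the ratio function leading to $\pi_0^{1+t}$ needs rank at least $1.1^d$ for large $d$. This holds for every step $t$ satisfying \eqref{eq:step}, however small.

\section{Conclusion}

The cost of a DIRT layer depends on how the current map propagates small changes in its inputs. For weak interactions this propagation stays under control, even for the computed maps, and DIRT has polynomial cost on graphs where every single layer fails. For chains, the sign of one Lyapunov exponent separates bounded ranks from exponential ranks, and its value gives the growth rate. The exponent is a two-dimensional integral, so it can be computed before any TT is built.

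Several questions remain open. Theorem~\ref{thm:weak} needs a small $\beta$, its exponents are not optimised, and it does not cover cross approximation. Theorem~\ref{thm:chain} describes one step from a smooth Markov preconditioner. It does not bound the size of layered maps constructed by other means, and Remark~\ref{rem:rough} suggests that deliberate coarsening may be a remedy. For interactions of longer range, we conjecture that the sum of the positive Lyapunov exponents takes the place of $\max\{\lambda,0\}$ in \eqref{eq:main}.

\section{Appendices}

\subsection{Appendix A: proof of Lemma~\ref{lem:layer}}

(a) Put $\sigma=h|\psi|_3$ and $\pi=(1-h\psi/2)^2$, so that $|\pi-1+h\psi|_3\le\sigma^2/4$. By \eqref{eq:ros}, the Rosenblatt transport of $\pi$ is $\id-\zeta$, where
\[
\zeta_j=-\frac{\mathsf I_j(\mathsf E_j-\mathsf E_{j-1})\pi}{\mathsf E_{j-1}\pi}.
\]
The operators $\mathsf E_j$ only delete Legendre coefficients. For small $\sigma$, Lemma~\ref{lem:norms}(a),(b) and a Neumann series for the denominator give $|\zeta_j|_3\le C\sigma$ and $|\zeta_j-hv_j|_3\le C\sigma^2$.

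To invert the map, we solve $\eta=\zeta\circ(\id+\eta)$ in the ball $\max_j|\eta_j|_2\le1/(2\kappa)$. On this ball, Lemma~\ref{lem:norms}(c) gives $|\zeta_j\circ(\id+\eta)|_2\le C\sigma$. By Lemma~\ref{lem:norms}(b), $\sum_i|\partial_i\zeta_j|_{5/2}\le\kappa|\zeta_j|_3$. Integrating along the segment from $\tilde\eta$ to $\eta$ therefore gives
\begin{equation}\label{eq:lip}
|\zeta_j\circ(\id+\eta)-\zeta_j\circ(\id+\tilde\eta)|_2\le C\sigma\max_i|\eta_i-\tilde\eta_i|_2 .
\end{equation}
For small $\sigma$ the contraction principle provides a solution $\eta$. Taking $\tilde\eta=0$ in \eqref{eq:lip} shows that $|\eta_j-\zeta_j|_2\le C\sigma^2$.

Finally, fix $u$ in the cube. Both $u+\eta(u)$ and $T(u)$ solve $x=u+\zeta(x)$ and satisfy $\max_j|x_j-u_j|\le1/(2\kappa)$. Applying \eqref{eq:lip} to constant functions shows that such a solution is unique. Thus $T=\id+\eta$.

(b) The function $v_j$ is the sum of $\psi_\alpha\mathsf I_jP_\alpha$ over those $\alpha\ne0$ with $\max\supp\alpha=j$. All terms of $\mathsf I_jP_\alpha$ and of its derivatives are supported in $\supp\alpha$. By Lemma~\ref{lem:norms}(b), $|v_j|_{a,j}\le e[\psi]_{a,j}\le eW$.

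The derivative $\partial_i\mathsf I_jP_\alpha$ vanishes unless $i\in\supp\alpha$. It equals $P_\alpha$ if $i=j$, and $\mathsf I_j\partial_iP_\alpha$ otherwise. Both anchors then lie in $\supp\alpha$, so
\[
|\partial_i\mathsf I_jP_\alpha|_{a,ij}\le e\kappa\alpha_i\,e^{a|\alpha|+s_i(\alpha)}.
\]
Each $\alpha$ contributes to only one $v_j$. Summing over $\alpha$ gives the second bound.\qed

\subsection{Appendix B: proof of Lemma~\ref{lem:radon}}

As $d\to\infty$, the map $Y$ converges with all derivatives to $Y_\infty(x,v)=Q(Q(x,u_2),u_3)$. For fixed $x$, use $z=Q(x,u_2)$ and $y=Q(z,u_3)$ as coordinates in place of $v$. Put $s(x,z)=(\partial_xQ)(x,F(x,z))$. Then
\[
\partial_xY_\infty=s(x,z)\,s(z,y).
\]
This product is analytic and not identically zero. It vanishes at $z=0$, because $Q(\cdot,0)\equiv0$. So its derivative in $z$ is nonzero at some interior point. Equivalently, $v\mapsto(Y_\infty,\partial_xY_\infty)$ has a nonzero Jacobian at some interior point $(x_0,v_0)$.

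By the inverse function theorem, there are an open interval $I\ni x_0$ and an open ball $\mathcal V\ni v_0$ such that, for large $d$ and distinct $x,x'\in I$, the map
\[
\Xi_{x,x'}(v)=\Big(Y(x,v),\ \frac{Y(x',v)-Y(x,v)}{x'-x}\Big)
\]
is a diffeomorphism of $\mathcal V$ onto its image. These maps and their inverses have uniformly bounded derivatives up to order two. Let $\chi$ have compact support in $I\times\mathcal V$ and equal one near $(x_0,v_0)$.

(a) The derivative $\partial Y/\partial u_3$ lies between two positive constants. Substituting $y=Y$ for $u_3$ shows that $w$ is uniformly bounded and Lipschitz, and that $w\ge c$ on a fixed neighbourhood of $Y_\infty(x_0,v_0)$. Choose $J$ in this neighbourhood, avoiding the finitely many points that are not regular.

(b) The Gram kernel of the operator is
\[
\mathcal G(x,x')=\int\chi(x,v)\chi(x',v)\,H(Y(x,v))\,H(Y(x',v))\,dv .
\]
It vanishes unless $x,x'\in I$. Put $r=|x-x'|$. Changing variables by $\Xi_{x,x'}$ gives
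\[
\mathcal G(x,x')=\iint H(y)H(y')\,\frac1r\,\mathcal W\Big(y,\frac{y'-y}{x'-x}\Big)\,dy\,dy' ,
\]
where $\mathcal W$ is bounded, Lipschitz and of bounded support, uniformly in $x$, $x'$ and $d$. The weight multiplying $H(y)H(y')$ is $O(1/r)$ and vanishes unless $|y-y'|\le Cr$. Schur's test gives $|\mathcal G(x,x')|\le C\|H\|^2$.

If $r>\eta$, subtract from the weight its value with $y'$ replaced by the left endpoint of the cell containing $y'$. This does not change the integral, since $H$ has mean zero on each cell. The new weight is $O(\eta/r^2)$ and still vanishes unless $|y-y'|\le Cr$. Altogether,
\[
|\mathcal G(x,x')|\le C\min\Big\{1,\frac\eta{|x-x'|}\Big\}\|H\|^2 .
\]
A second application of Schur's test bounds the norm of the Gram operator by $C\eta\log(1/\eta)\|H\|^2$.\qed

\begin{thebibliography}{99}
\small
\bibitem{Ask} R. Askey, \emph{Orthogonal Polynomials and Special Functions}, SIAM, 1975.
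\bibitem{BS} P. H. Baxendale and D. W. Stroock, Large deviations and stochastic flows of diffeomorphisms, Probab. Theory Related Fields 80 (1988).
\bibitem{BCK} E. P. Bernard, C. Chanal and W. Krauth, Damage spreading and coupling in Markov chains, EPL 92 (2010).
\bibitem{Bir} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957).
\bibitem{CCW} A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999).
\bibitem{CD} T. Cui and S. Dolgov, Deep composition of tensor-trains using squared inverse Rosenblatt transports, Found. Comput. Math. 22 (2022), 1863--1922; arXiv:2007.06968.
\bibitem{CDZ} T. Cui, S. Dolgov and O. Zahm, Scalable conditional deep inverse Rosenblatt transports using tensor-trains and gradient-based dimension reduction, J. Comput. Phys. 485 (2023); arXiv:2106.04170.
\bibitem{CDZ2} T. Cui, S. Dolgov and O. Zahm, Self-reinforced polynomial approximation methods for concentrated probability densities, arXiv:2303.02554.
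\bibitem{DF} P. Diaconis and D. Freedman, Iterated random functions, SIAM Rev. 41 (1999).
\bibitem{DAFS} S. Dolgov, K. Anaya-Izquierdo, C. Fox and R. Scheichl, Approximation and sampling of multivariate probability distributions in the tensor train decomposition, Stat. Comput. 30 (2020), 603--625.
\bibitem{Hac} W. Hackbusch, \emph{Tensor Spaces and Numerical Tensor Calculus}, Springer, 2012.
\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Related Fields 149 (2011).
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006).
\bibitem{LY} F. Ledrappier and L.-S. Young, Entropy formula for random transformations, Probab. Theory Related Fields 80 (1988).
\bibitem{MMPS} Y. Marzouk, T. Moselhy, M. Parno and A. Spantini, Sampling via measure transport: an introduction, in \emph{Handbook of Uncertainty Quantification}, Springer, 2016.
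\bibitem{MT} K. L. Mengersen and R. L. Tweedie, Rates of convergence of the Hastings and Metropolis algorithms, Ann. Statist. 24 (1996).
\bibitem{Nir} L. Nirenberg, An abstract form of the nonlinear Cauchy--Kowalewski theorem, J. Differential Geom. 6 (1972).
\bibitem{Ose} I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011).
\bibitem{Pro} T. Prosen, Complexity and nonseparability of classical Liouvillian dynamics, Phys. Rev. E 83 (2011).
\bibitem{RDGS} P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, Rank bounds for approximating Gaussian densities in the tensor-train format, SIAM/ASA J. Uncertain. Quantif. 10 (2022).
\bibitem{Ste} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{WZ} J. Westermann and J. Zech, Measure transport via polynomial density surrogates, arXiv:2311.04172.
\bibitem{ZZCS} B. Zanger, O. Zahm, T. Cui and M. Schreiber, Sequential transport maps using SoS density estimation and $\alpha$-divergences, arXiv:2402.17943.
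\bibitem{ZM} J. Zech and Y. Marzouk, Sparse approximation of triangular transports, Parts I and II, Constr. Approx. 55 (2022).
\end{thebibliography}

\end{document}
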